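\documentclass[a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pw}{\mathrm{pw}^*}
\newcommand{\cw}{\mathrm{cw}^*}
\newcommand{\dpw}{\mathrm{dpw}}
\newcommand{\bp}{\mathrm{bp}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\bh}{\mathrm{bh}}

\title{Min--Max Theorems for Almost Strongly Stable Matchings in the Hospitals/Residents Problem with Regional Caps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Hospitals/Residents problem with regional caps, a strongly stable matching may fail to exist. Hamada and Miyazaki \cite{HM21} showed that deciding existence is NP-complete even for short preference lists and small disjoint regions. We ask how close to strong stability one can always get, and give exact worst-case answers for disjoint regions.

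Describe each region by a digraph on its hospitals, with an arc $(u,v)$ if a resident may prefer $v$ to $u$. Consider all markets consistent with these digraphs, allowing hospitals outside every region. We prove that the largest unavoidable number of hospitals in strong blocking pairs is the sum of the widths of the digraphs. The width is an explicit parameter that equals the directed pathwidth or exceeds it by one. For the number of strong blocking pairs, the same holds with weighted digraphs and a variant of directed cutwidth. Given optimal layouts of the digraphs, deferred acceptance attains these bounds in polynomial time.

For intersecting regions, the upper bounds hold as existence results after each cap is changed by at most $2\Delta-1$, where each hospital lies in at most $\Delta$ regions. No change is needed for laminar regions.
\end{abstract}

\section{Introduction}

In the {\em Hospitals/Residents problem} (HR), residents and hospitals rank each other, and each hospital has a capacity. The goal is an assignment with no {\em blocking pair}, that is, no resident and hospital who would both gain by being matched together. Such an assignment always exists, and the deferred acceptance algorithm finds one \cite{GS62}.

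The Japanese residency match also limits the total number of residents in each prefecture. This led Kamada and Kojima \cite{KK15} to study {\em HR with regional caps} (HRRC). Their {\em strong stability} excuses a blocking pair only if the resident asks for a vacant seat and her move would break a cap. It is the direct analogue of stability, but it can be unattainable. Deciding whether it is attainable is NP-complete \cite{ABB}. Hamada and Miyazaki \cite{HM21} located the boundary of this hardness in terms of list lengths and region sizes. For disjoint regions, hardness appears once one of their three parameters is three and the other two are two.

A clearinghouse must produce a matching in any case. The usual remedy is a weaker notion that can always be met, such as weak stability \cite{KK17} or cutoff stability \cite{ABB}. These notions specify which strong blocking pairs are excused, but they do not bound how many there are. It is therefore natural to ask how much instability regional caps force, which feature of a market determines that amount, and which mechanism comes closest to it. We answer these questions in the worst case for disjoint regions.

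\subsection{Our Contributions}

We describe a region by the comparisons that residents make {\em inside} it. A {\em preference digraph} $D$ records which comparisons may occur. A {\em pattern} $P$ bounds how many residents make each comparison, and may also record where those residents stand in the hospitals' lists. Everything else is arbitrary: the other residents, the capacities, the caps, and any hospitals outside the regions. We define a width $\pw(D)$, which is the directed pathwidth of $D$ or one more, and a width $\cw(P)$, which is a variant of directed cutwidth.

For disjoint regions, we prove the following.
\begin{itemize}
\item The minimum number of hospitals in strong blocking pairs is, in the worst case, exactly $\sum_E\pw(D_E)$. (Theorem~\ref{thm:hosp})
\item The minimum number of strong blocking pairs is, in the worst case, exactly $\sum_E\cw(P_E)$. The same holds for the number of residents in such pairs. (Theorem~\ref{thm:pairs})
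\item The instances that prove these lower bounds may be exponentially large, and they use hospitals outside the regions. Up to a logarithmic factor, the second bound needs neither feature, and it persists when the cap varies by a factor of two. (Theorem~\ref{thm:robust})
\end{itemize}

The lower bounds apply to every feasible matching. The upper bounds are attained by deferred acceptance with a suitable priority order. Its output is weakly stable, and it is strategyproof for residents if the order is fixed in advance. Thus, once the digraphs or patterns are known, giving up fairness or strategyproofness does not improve the worst-case guarantee.

The bound on hospitals does not depend on the number of residents. For example, a region of $s$ hospitals with a planar preference digraph needs only $O(\sqrt s)$ blocking hospitals (Corollary~\ref{cor:planar}). An order that is optimal for a pattern with $p$ tiers up to a factor $O(\log^{3/2}p)$ can be found in randomized polynomial time (Corollary~\ref{cor:approx}).

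For regions that may intersect, suppose that each hospital lies in at most $\Delta$ regions.
\begin{itemize}
\item Both upper bounds hold after each cap is changed by at most $2\Delta-1$, and without any change if the regions are laminar. These are existence results. (Theorem~\ref{thm:intersect})
\item If the regions are laminar and no region contains a preference cycle, a strongly stable matching exists and can be found in polynomial time. For every non-laminar family this fails, once one hospital outside the regions is allowed. (Theorem~\ref{thm:cycle})
\end{itemize}
The last result contains all the existence guarantees of \cite{HM21} for disjoint regions. It also gives existence with high probability in sparse random markets with small disjoint regions (Corollary~\ref{cor:random}).

\subsection{Related Work}

Kamada and Kojima \cite{KK15,KK18} gave strategyproof mechanisms for laminar regions under a notion between weak and strong stability. Aziz et al.~\cite{ABB} showed that cutoff stable matchings exist under all hereditary constraints. Cho et al.~\cite{Cho24} showed that no strategyproof mechanism always finds one, even for one region of two hospitals. The recent paper \cite{SKY26} determines which relaxations of fairness and non-wastefulness are compatible. Its non-wastefulness condition concerns the objections to each remaining claim, and does not bound the number of claims.

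Counting blocking pairs or blocking agents is standard in other models; see \cite{BMM10,HIM16,GM26}. In cooperative games with transfers, the cost of stability has been related to treewidth \cite{MZER13,BLV15}. We know of no earlier min--max theorem of this kind for regional caps.

Three of our tools are borrowed. Algorithm~\ref{alg} is deferred acceptance over a laminar matroid, as in \cite{Fle01,BFIM10,GIK16,KTY18}. What is new here is the choice of its order and the proof that no method has a better guarantee. Lemma~\ref{lem:dual} adapts the blockages of Bienstock et al.~\cite{BRST91} and their directed version by Erde \cite{Erd20}, with the usual uncrossing proof. Section~\ref{sec:round} follows the method of Nguyen and Vohra \cite{NV18}, which rounds a solution given by Scarf's lemma. Cs\'aji \cite{Csa25} used that method to obtain an additive bound of the same form for common quotas with regional master lists. In our version the capacities of hospitals are unchanged.

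\section{Preliminaries}

\subsection{Definitions for HRRC}

An instance $I=(R,H,\succ,q,\cE,c)$ has residents $R$ and hospitals $H$. Each agent strictly ranks some agents of the other side, and acceptability is mutual. Hospital $h$ has a capacity $q(h)$. Each {\em region} $E\in\cE$ is a nonempty subset of $H$ with a {\em cap} $c(E)$. Capacities and caps are nonnegative integers. A hospital in no region is {\em free}. The family $\cE$ is {\em laminar} if any two regions are disjoint or nested.

A {\em matching} $M$ is a set of acceptable pairs that contains each resident at most once and each hospital $h$ at most $q(h)$ times. We write $M(r)$ for the hospital of $r$, and $M(h)$ and $M(E)$ for the sets of residents assigned to $h$ and to hospitals of $E$. The matching is {\em feasible} if $|M(E)|\le c(E)$ for every region $E$. A hospital or region is {\em full} if it meets its limit. A hospital that is not full is {\em undersubscribed}.

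Resident $r$ {\em desires} an acceptable hospital $h$ if she is unassigned or prefers $h$ to $M(r)$. Then $(r,h)$ is a {\em blocking pair} (BP) if $h$ is undersubscribed or prefers $r$ to a member of $M(h)$.

\begin{definition}[\cite{KK15,KK17}]\label{def:sbp}
A BP $(r,h)$ for a feasible matching $M$ is a {\em strong blocking pair} (SBP) if at least one of the following holds:
\begin{itemize}
\item[(i)] moving $r$ to $h$ violates no regional cap;
\item[(ii)] $h$ prefers $r$ to a member of $M(h)$.
\end{itemize}
We call $M$ {\em strongly stable} if it has no SBP. We call it {\em weakly stable} if no BP satisfies (ii) and the hospital of every BP lies in a full region.
\end{definition}

Every BP with a free hospital is an SBP. An agent is {\em blocking} if it belongs to an SBP. Let $\bp(I)$, $\br(I)$ and $\bh(I)$ be the minimum numbers of SBPs, blocking residents and blocking hospitals, respectively, over all feasible matchings of $I$.

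\subsection{Preference Digraphs, Patterns, and Their Widths}

\begin{definition}
A {\em preference digraph} for a region $E$ is a loopless digraph $D$ with vertex set $E$. An instance {\em conforms} to $D$ if $(u,v)$ is an arc whenever some resident lists both $u,v\in E$ and prefers $v$ to $u$.
\end{definition}

\begin{definition}
A {\em pattern} $P$ for a region $E$ gives each hospital of $E$ a nonempty sequence of {\em tiers}, from best to worst. Let $V$ be the set of all tiers and $h(v)$ the hospital of tier $v$. The pattern also gives an integer $w(u,v)\ge0$ for all $u,v\in V$ with $h(u)\ne h(v)$.

An instance {\em conforms} to $P$ if the list of each $h\in E$ is divided into consecutive, possibly empty segments, one for each of its tiers in order, with the following property. Whenever $h(u)\neq h(v)$, at most $w(u,v)$ residents appear in both segments $u$ and $v$ and prefer $h(v)$ to $h(u)$. The division is given with the instance.
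\end{definition}

With one tier per hospital, a pattern just bounds how many residents prefer one hospital to another. More tiers add information about the hospitals' preferences.

Let $W$ be the sum of all the numbers $w(u,v)$ above. For tiers of the same hospital, set $w(u,v):=W+1$ if $v$ is better than $u$, and $w(u,v):=0$ otherwise. For a digraph $D$, we put $V:=E$ and treat each hospital as a single tier. Let $N^+(B)$ be the set of heads of arcs with tail in $B$; it may intersect $B$. For $A\subseteq B\subseteq V$, define
\[
\varphi_D(A,B):=|N^+(B)\setminus A|,\qquad
\varphi_P(A,B):=\sum_{u\in B}\ \sum_{v\in V\setminus A}w(u,v).
\]
Informally, $A$ is the set of tiers that turn nobody away, and $B$ is the set of tiers that admit somebody. A resident admitted in $B$ may then wish to move to a tier outside $A$.

\begin{definition}
A {\em layout} is an ordering $\sigma=(v_1,\dots,v_p)$ of $V$. Put $S_t:=\{v_1,\dots,v_t\}$. For $\varphi\in\{\varphi_D,\varphi_P\}$, the {\em cost} of $\sigma$ is
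\[
\varphi(\sigma):=\max_{1\le t\le p}\varphi(S_{t-1},S_t).
\]
The {\em widths} are $\pw(D):=\min_\sigma\varphi_D(\sigma)$ and $\cw(P):=\min_\sigma\varphi_P(\sigma)$.
\end{definition}

The directed pathwidth satisfies $\dpw(D)=\min_\sigma\max_t|N^+(S_t)\setminus S_t|$ \cite{YC08}. Hence
\[
\dpw(D)\le\pw(D)\le\dpw(D)+1.
\]
The number $\varphi_P(S_{t-1},S_t)$ is the total weight of the pairs $(v_i,v_j)$ with $i\le t\le j$. So $\cw(P)$ lies between the directed cutwidth of $w$ and twice that value.

A layout is {\em admissible} if it lists the tiers of each hospital from best to worst. For a pattern, admissible layouts cost at most $W$ and all others cost more. In particular, optimal layouts are admissible.

\begin{example}
Take two hospitals with one tier each. Among the residents who list both, at most $a$ prefer the first and at most $b$ prefer the second. Then $\cw(P)=\min\{a,b\}$. The unsolvable instance of Kamada and Kojima, called $G_2$ in \cite{HM21}, has $a=b=1$.
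\end{example}

\section{HRRC with Disjoint Regions}

In this section we prove the two min--max theorems. In both, the maximum ranges over all conforming instances whose family of regions is $\cE$, with any residents, capacities, caps and free hospitals.

\begin{theorem}\label{thm:hosp}
Let $\cE$ be a family of disjoint regions with preference digraphs $D_E$. Then
\[
\max_I\bh(I)=\sum_{E\in\cE}\pw(D_E).
\]
Given optimal layouts, a weakly stable matching with at most this many blocking hospitals can be found in polynomial time.
\end{theorem}

\begin{theorem}\label{thm:pairs}
Let $\cE$ be a family of disjoint regions with patterns $P_E$. Then
\[
\max_I\bp(I)=\max_I\br(I)=\sum_{E\in\cE}\cw(P_E).
\]
Given optimal layouts, a weakly stable matching with at most this many SBPs can be found in polynomial time.
\end{theorem}

Section~\ref{sec:upper} proves the upper bounds. Sections~\ref{sec:dual} and~\ref{sec:relay} provide two tools, which we use for the lower bounds in Sections~\ref{sec:lowh} and~\ref{sec:lowp}.

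\subsection{Polynomial-time Algorithm for the Upper Bounds}\label{sec:upper}

The two lemmas of this subsection are also used in Section~\ref{sec:intersect}, so they do not assume disjointness.

Fix an admissible layout $\sigma_E$ for each region $E$. We say that a pair $(r,h)$ is {\em in} a set of hospitals if $h$ belongs to that set. The tier of $(r,h)$ is the tier of $h$ whose segment contains $r$. Order the acceptable pairs in $E$ by the position of their tiers in $\sigma_E$, and within a tier by the hospital's preference, best first. Call this order $<_E$. By admissibility, it agrees with the preference of every hospital of $E$.

A feasible matching $M$ is {\em dominating} if, whenever $r$ desires $h$, one of the following holds:
\begin{itemize}
\item[(a)] $h$ is full and prefers every member of $M(h)$ to $r$;
\item[(b)] some region $E\ni h$ is full, and every pair of $M$ in $E$ precedes $(r,h)$ in $<_E$.
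\end{itemize}

\begin{lemma}\label{lem:count}
A dominating matching is weakly stable. Each of its SBPs $(r,h)$ can be charged to a region containing $h$ so that the following holds. If $E$ is described by a digraph $D$, the SBPs charged to $E$ involve at most $\varphi_D(\sigma_E)$ hospitals. If $E$ is described by a pattern $P$, at most $\varphi_P(\sigma_E)$ SBPs are charged to $E$.
\end{lemma}
\begin{proof}
A BP $(r,h)$ cannot satisfy (a). Hence it satisfies (b) for some region $E$, to which we charge it. Since $<_E$ agrees with the preference of $h$, condition (ii) of Definition~\ref{def:sbp} fails. Thus $M$ is weakly stable.

Suppose that $(r,h)$ is an SBP. Then (i) holds. As $E$ is full, this forces $M(r)\in E$. Let $v_t$ be the tier of the last pair of $M$ in $E$; the index $t$ depends only on $M$ and $E$. The tier $u$ of $(r,M(r))$ lies in $S_t$. By (b), the tier $v$ of $(r,h)$ lies outside $S_{t-1}$.

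For a digraph, $(u,v)$ is an arc, so $h\in N^+(S_t)\setminus S_{t-1}$. For a pattern, at most $w(u,v)$ SBPs give the same pair $(u,v)$. Both bounds follow.
\end{proof}

Now let $\cE$ be laminar. A {\em constraint} is a region with its cap, or a singleton $\{h\}$ with limit $q(h)$.

\begin{algorithm}[ht]
\caption{Deferred acceptance with a priority order on pairs.}\label{alg}
\begin{algorithmic}[1]
\item[\textbf{Input:}] An instance with laminar regions, and a linear order $<$ on the acceptable pairs that agrees with every hospital's preference.
\item[\textbf{Output:}] A feasible matching $M$.
\STATE $M:=\emptyset$.
\WHILE{some unassigned resident $r$ has not proposed to every hospital on her list}
\STATE Let $r$ propose to the best such hospital $h$ not yet tried, and add $f:=(r,h)$ to $M$.
\IF{some constraint is violated}
\STATE Let $Y$ be an inclusion-minimal violated constraint.
\STATE Reject the last pair $g$ of $M$ in $Y$, removing it from $M$.
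\ENDIF
\ENDWHILE
\RETURN $M$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg} runs in polynomial time. If $<$ extends every $<_E$, its output is dominating.
\end{lemma}
\begin{proof}
Each pair is proposed at most once, which gives the time bound. The constraints violated in a round all contain $h$, so they are nested. Removing $g$ therefore restores all of them.

Say that a constraint $X$ {\em covers} a pair $e$ in $X$ if $X$ is full and all pairs of $M$ in $X$ precede $e$. We show that every rejected pair is covered at the end of each round. The newly rejected pair $g$ is covered by $Y$. Let $e$ be covered by $X$ before the round. Nothing changes in $X$ unless $f$ or $g$ is in $X$, so two cases remain.

If $f$ is in $X$, then $X$ is violated. Hence $Y\subseteq X$ and $g$ is in $X$. Either $g=f$ or $f<g<e$, so $X$ still covers $e$. If $g$ is in $X$ and $f$ is not, laminarity gives $X\subset Y$. Since $g<e$, the constraint $Y$ now covers $e$.

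At termination, if $r$ desires $h$, then $(r,h)$ has been rejected. A constraint covering it yields (a) or (b).
\end{proof}

For disjoint regions, let $<$ be the concatenation of the orders $<_E$ and the lists of the free hospitals. Lemmas~\ref{lem:count} and~\ref{lem:alg} then prove the upper bounds and the algorithmic claims of Theorems~\ref{thm:hosp} and~\ref{thm:pairs}.

The sets of pairs that obey all constraints form a laminar matroid, and Algorithm~\ref{alg} is generalized deferred acceptance with the greedy choice rule of this matroid. That mechanism is strategyproof for residents when the order on $R\times H$ does not depend on their reports \cite{HM05,KTY18}. This is the case if the hospitals' rankings, the tiers and the layouts are fixed beforehand.

For the lower bounds it suffices to treat one region of positive width. Indeed, $\bh$ and $\br$ are additive over disjoint unions of instances, and $\bp\ge\br$.

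\subsection{Obstructions to Layouts of Small Cost}\label{sec:dual}

Let $\varphi$ be $\varphi_D$ or $\varphi_P$. We use two properties:
\begin{align}
\varphi(A',B')&\le\varphi(A,B)\quad\text{if }A\subseteq A'\subseteq B'\subseteq B,\label{eq:mono}\\
\varphi(A\cap A',B\cap B')+\varphi(A\cup A',B\cup B')&\le\varphi(A,B)+\varphi(A',B').\label{eq:sub}
\end{align}
The first is immediate. For the second, note that $\varphi$ is a nonnegative combination of indicators of the form ``$v\notin A$ and $B\cap U\ne\emptyset$'', for fixed $v$ and $U$. Consider one such indicator. If $v\in A\cap A'$, the left side of \eqref{eq:sub} is zero. If $v\in A\setminus A'$, only its first term can be nonzero, and this term is at most the term for $(A',B')$. The case $v\in A'\setminus A$ is symmetric. If $v\notin A\cup A'$, the inequality is the submodularity of the indicator of $B\cap U\neq\emptyset$.

\begin{lemma}\label{lem:dual}
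Suppose that every layout costs at least $k\ge1$. Then there is a family $\cS\subseteq2^V$, closed under taking subsets, such that $\emptyset\in\cS$, $V\notin\cS$, and
\begin{equation}\label{eq:closed}
A\in\cS,\quad A\subseteq B,\quad\varphi(A,B)<k\quad\Longrightarrow\quad B\in\cS.
\end{equation}
\end{lemma}
\begin{proof}
Call $Y\subseteq V$ {\em reachable} if there is a chain $\emptyset=S_0\subset\dots\subset S_m=Y$, adding one element at a time, with $\varphi(S_{t-1},S_t)<k$ for all $t$. Let $\cS$ consist of all subsets of reachable sets. Only \eqref{eq:closed} needs proof.

Let $A\subseteq Y$, where $Y$ is reached by the chain $(S_t)$. Write $b(X):=\varphi(X,X)$, and choose $X$ minimizing $b(X)$ subject to $A\subseteq X\subseteq Y$. By \eqref{eq:mono},
\[
\varphi(S_{t-1}\cup X,S_t\cup X)\ge b(S_t\cup X)\ge b(X).
\]
Applying \eqref{eq:sub} to $(S_{t-1},S_t)$ and $(X,X)$ now gives $\varphi(S_{t-1}\cap X,S_t\cap X)<k$. After repetitions are deleted, the sets $S_t\cap X$ show that $X$ is reachable.

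Similarly, $\varphi(A,B\cap X)\ge b(B\cap X)\ge b(X)$. Applying \eqref{eq:sub} to $(A,B)$ and $(X,X)$ gives $\varphi(X,X\cup B)\le\varphi(A,B)<k$. By \eqref{eq:mono}, we may add the elements of $B\setminus X$ to $X$ one at a time, each at cost below $k$. Thus $X\cup B$ is reachable and $B\in\cS$.
\end{proof}

\subsection{Relay Gadgets}\label{sec:relay}

We first explain the idea. We want a market in which admitting only a set in $\cS$ leaves the region short of its cap, while admitting all of a set outside $\cS$ exceeds the cap. A matching that fills the region must then lie between the two cases, and \eqref{eq:closed} says that this costs at least $k$. A cap only counts residents, whereas $\cS$ need not be a linear threshold family. We bridge this gap with a gadget that sends one resident into the region when {\em at least one} of several kinds of applicant is admitted.

Fix a region $E$ and a finite set $\Theta$ of {\em types}. Each type $\theta$ has a nonempty preference list $L_\theta$ of hospitals in $E$. A {\em relay} for a nonempty set $T=\{\theta_1,\dots,\theta_s\}\subseteq\Theta$ has its own residents $a_1,\dots,a_s$ and its own free hospitals $o_1,\dots,o_{s-1}$. Resident $a_j$ has type $\theta_j$. The lists are shown in Figure~\ref{fig:relay}.

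\begin{figure}[ht]
\centering
\begin{tabular}{rccc@{\hspace{18mm}}rcc}
$a_j$: & $o_{j-1}$ & $L_{\theta_j}$ & $o_j$ & $o_j[1]$: & $a_j$ & $a_{j+1}$
\end{tabular}
\caption{Preference lists in a relay, best first. Each $o_j$ has capacity one. The entries $o_0$ and $o_s$ are omitted.}\label{fig:relay}
\end{figure}

Given a matching, a resident is {\em inside} if she is assigned to a hospital of $E$. She is {\em waiting} if she desires every hospital of $E$ on her list. A relay is {\em intact} if none of its free hospitals belongs to a BP.

\begin{lemma}\label{lem:relay}
Let $\cT$ be a family of $\tau\ge1$ nonempty subsets of $\Theta$. Let $k\ge1$, $m\ge0$ and $K:=m+k(|\Theta|+\tau+1)$. Consider an instance with $2K$ relays for each $T\in\cT$, with $m$ further residents, and with the single region $E$ of cap $(2\tau-1)K$. Let $M$ be a feasible matching in which fewer than $k$ relays are not intact.
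\begin{itemize}
\item[(1)] For some $T\in\cT$, every type in $T$ has at least $k$ waiting relay residents.
\item[(2)] If $E$ is full, every $T\in\cT$ contains a type that has an inside relay resident.
\end{itemize}
\end{lemma}
\begin{proof}
In an intact relay every $o_j$ is occupied, since it is the first choice of $a_{j+1}$. So at most one resident of the relay is inside. Suppose that none is. If $s>1$, then $a_1$ is assigned to $o_1$, as otherwise they form a BP. For the same reason $a_2$ is assigned to $o_2$, and so on, and finally $a_s$ is unassigned. Hence all residents of the relay are waiting.

There are $2K\tau$ relays, so by feasibility at least $K$ of them have no inside resident. At least $K-k\ge k\tau$ of these are intact. Some $k$ of them belong to the same $T$, which proves (1).

If the conclusion of (2) fails for $T$, the relays for $T$ have no inside resident. Then
\[
|M(E)|\le2K(\tau-1)+k|\Theta|+m<(2\tau-1)K,
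\]
so $E$ is not full.
\end{proof}

\subsection{Lower Bound for Blocking Hospitals}\label{sec:lowh}

\begin{proof}[Proof of Theorem~\ref{thm:hosp}]
Let $k:=\pw(D)\ge1$, and take $\cS$ from Lemma~\ref{lem:dual}. Call $Y\subseteq E$ {\em small} if some $A\in\cS$ satisfies $A\cup N^+(A)\subseteq Y$ and $|Y\setminus A|<k$. The empty set is small. We claim that
\begin{equation}\label{eq:small}
Y\text{ is small and }N^+(F)\subseteq Y\quad\Longrightarrow\quad F\in\cS.
\end{equation}
Indeed, $\varphi_D(A,A\cup F)\le|Y\setminus A|<k$, so $A\cup F\in\cS$ by \eqref{eq:closed}.

We now construct the instance. The types are the arcs of $D$, and type $(u,v)$ lists $v$ first and $u$ second. For a small set $Y$, let $T_Y$ be the set of arcs whose head is not in $Y$. It is nonempty, since otherwise \eqref{eq:small} would give $E\in\cS$. Use the instance of Lemma~\ref{lem:relay} with $\cT:=\{T_Y:Y\text{ small}\}$. Its further residents are one {\em permanent} resident of each type $\theta$, whose whole list is $L_\theta$.

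Each $h\in E$ has capacity $|R|+1$, so it is always undersubscribed. It ranks all residents of types $(h,\cdot)$ above all residents of types $(\cdot,h)$, and is otherwise arbitrary. This instance conforms to $D$.

Suppose that a feasible matching $M$ has fewer than $k$ blocking hospitals. A relay that is not intact contains a blocking hospital, so Lemma~\ref{lem:relay} applies. Let $Z$ be the set of blocking hospitals in $E$, and define
\[
F:=\{u\in E\setminus Z:\text{no resident of a type }(u,\cdot)\text{ is waiting}\},\qquad Y:=F\cup Z.
\]
We first show:
\begin{equation}\label{eq:head}
\text{if a resident $r$ of type $(u,v)$ is inside, then $v\in Y$.}
\end{equation}
If $M(r)=u$, then $(r,v)$ is an SBP by condition (i), so $v\in Z$. If $M(r)=v$ and some resident $r'$ of a type $(v,\cdot)$ is waiting, then $(r',v)$ is an SBP by condition (ii), so again $v\in Z$. If no such $r'$ is waiting, then $v\in F\cup Z$ by definition.

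Next we show that $Y$ is small. For an arc $(u,v)$ with $u\in F$, the permanent resident of that type is not waiting, so she is inside. Hence $N^+(F)\subseteq Y$ by \eqref{eq:head}. By Lemma~\ref{lem:relay}(1), there is a small set $Y_0$ such that every arc with head outside $Y_0$ has a waiting resident. The tail of such an arc is not in $F$. Thus $N^+(F)\subseteq Y_0$, and \eqref{eq:small} gives $F\in\cS$. Since $|Y\setminus F|=|Z|<k$, the set $Y$ is small.

It follows that $T_Y\in\cT$, so there is a hospital $v\in E\setminus Y$. By the definition of $Y$, this hospital is not blocking, although a waiting resident desires it. Therefore $E$ is full. By Lemma~\ref{lem:relay}(2), some type in $T_Y$ has an inside resident. This contradicts \eqref{eq:head}. Hence $\bh(I)\ge k$.
\end{proof}

\subsection{Lower Bound for Blocking Pairs}\label{sec:lowp}

Fix a pattern $P$ and an integer $k\ge1$. We call an instance with the single region $E$ {\em $k$-standard} if it has the following form.
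\begin{itemize}
\item For all tiers $u,v$ with $h(u)\ne h(v)$, there are $w(u,v)$ residents called {\em $(u,v)$-links}. They list $h(v)$ first, $h(u)$ second, and nothing else.
\item Every other resident is a {\em regular} resident of some tier $v$, and lists no hospital of $E$ except $h(v)$. Each tier $v$ has at least $k$ regular residents whose whole list is $h(v)$.
\item The segment of tier $v$ consists of the $(v,\cdot)$-links, then the regular residents of $v$, and then the $(\cdot,v)$-links. Each hospital of $E$ has capacity $|R|+1$.
\end{itemize}
Such an instance conforms to $P$.

\begin{lemma}\label{lem:standard}
Let $M$ be a feasible matching of a $k$-standard instance with fewer than $k$ blocking residents. Let $A$ be the set of tiers with fewer than $k$ waiting regular residents. Let $B$ be the set of tiers with an inside regular resident. Then $A\subseteq B$ and $\varphi_P(A,B)<k$. If $A\ne V$, then $E$ is full.
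\end{lemma}
\begin{proof}
A resident whose whole list is $h(v)$ is inside or waiting. Hence $A\subseteq B$.

Let $v\notin A$. Some waiting regular resident of $v$ is not blocking, although she forms a BP with $h(v)$. So $E$ is full, and $h(v)$ has no assignee ranked below her. In particular, $h(v)$ is assigned no $(\cdot,v)$-link and nobody from a tier worse than $v$.

Now let $u\in B$ with $w(u,v)>0$. If $h(u)=h(v)$, then $u$ is a worse tier than $v$ and has an assignee, which we have just excluded. So $h(u)\ne h(v)$. Consider a $(u,v)$-link. She is not assigned to $h(v)$. If she is assigned to $h(u)$, she forms an SBP with $h(v)$ by (i). If she is unassigned, she forms an SBP with $h(u)$ by (ii), because $u$ has an inside regular resident.

Thus all $(u,v)$-links with $u\in B$ and $v\notin A$ are blocking, and there are $\varphi_P(A,B)$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
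Let $k:=\cw(P)\ge1$, and take $\cS$ from Lemma~\ref{lem:dual}. The types are the tiers, and $L_v$ consists of $h(v)$ alone. Use the instance of Lemma~\ref{lem:relay} with $\cT:=\{V\setminus S:S\in\cS\}$. A relay resident of type $v$ is a regular resident of tier $v$. The further residents are the $W$ links and, for each tier $v$, $k$ regular residents who list only $h(v)$. Choose the lists and capacities in $E$ so that the instance is $k$-standard.

Suppose that a feasible matching has fewer than $k$ blocking residents. A relay that is not intact contains a blocking resident, so Lemma~\ref{lem:relay} applies. Let $A$ and $B$ be as in Lemma~\ref{lem:standard}.

By Lemma~\ref{lem:relay}(1), $A$ is disjoint from $V\setminus S$ for some $S\in\cS$. Hence $A\in\cS$, so $A\ne V$ and $E$ is full. Since $\varphi_P(A,B)<k$, property \eqref{eq:closed} gives $B\in\cS$. By Lemma~\ref{lem:relay}(2), some tier in $V\setminus B$ has an inside regular resident. This contradicts the definition of $B$. Hence $\br(I)\ge k$.
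\end{proof}

\subsection{Small Instances and Relaxed Caps}

The preceding instances may have exponentially many relays, and their caps are chosen carefully. For blocking pairs, these features account for at most a logarithmic factor.

\begin{theorem}\label{thm:robust}
Let $P$ be a pattern with $p$ tiers and $\cw(P)\ge1$, and let $\ell:=\lceil\log_{4/3}p\rceil$. There are an integer $C\ge1$ and a conforming one-region instance with $O(p^2W)$ residents, no free hospital, and residents' lists of length at most two, with the following property. For every cap between $C$ and $2C$, every feasible matching has at least $\cw(P)/\ell$ blocking residents.
\end{theorem}
\begin{proof}
Put $k:=\lceil\cw(P)/\ell\rceil$. Say that sets $A\subseteq B\subseteq V$ {\em split} $U\subseteq V$ if $\varphi_P(A,B)<k$ and both $U\cap A$ and $U\setminus B$ have size at most $3|U|/4$. We first show that some $U$ with $|U|\ge2$ cannot be split.

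Suppose otherwise, and build a layout recursively from $U=V$. List $U\cap A$ first, then $U\cap(B\setminus A)$, and then $U\setminus B$. Order the first and last parts recursively, and the middle part arbitrarily. If $u$ precedes $v$ in $U$ and they are not both in the first part or both in the last part, then $u\in B$ and $v\notin A$. Charge such pairs to $U$. Their total weight is at most $k-1$.

Each set in the recursion is an interval of the layout. So a pair $(v_i,v_j)$ with $i\le t\le j$ and $i\ne j$ is charged to a set that contains $v_t$. At most $\ell$ sets of size at least two in the recursion contain $v_t$. The layout therefore costs at most $\ell(k-1)<\cw(P)$, a contradiction.

Fix a set $U$ with $|U|\ge2$ that cannot be split. Put $N:=12(kp+W)$ and $C:=N|U|/3$. Take a $k$-standard instance without free hospitals that has $N$ regular residents in each tier of $U$ and $k$ in each other tier. Since $k\le W$, it has $O(p^2W)$ residents.

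Let $C\le c(E)\le2C$, and suppose that a feasible matching has fewer than $k$ blocking residents. Take $A$ and $B$ from Lemma~\ref{lem:standard}. Each tier of $U\cap A$ has more than $N-k\ge8N/9$ inside regular residents. Feasibility gives $|U\cap A|\le3|U|/4$. In particular $A\ne V$, so $E$ is full and
\[
N|U|/3\le|M(E)|\le N|U\cap B|+kp+W=N|U\cap B|+N/12.
\]
Thus $|U\cap B|\ge|U|/4$. So $A$ and $B$ split $U$, a contradiction.
\end{proof}

\subsection{Choosing the Layouts}

\begin{corollary}\label{cor:planar}
Every instance with disjoint regions that conforms to digraphs $D_E$ has a weakly stable matching with no blocking free hospital and at most $\pw(D_E)$ blocking hospitals in each region $E$. This number is $O(\sqrt{|E|})$ if $D_E$ is planar. It is at most $d+1$ if $E$ has an ordering $v_1,v_2,\dots$ in which every arc $(v_i,v_j)$ satisfies $j\le i+d$.
\end{corollary}
\begin{proof}
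The first claim follows from Lemmas~\ref{lem:count} and~\ref{lem:alg}. Directed pathwidth is at most the pathwidth of the underlying graph, which is $O(\sqrt s)$ for a planar graph on $s$ vertices \cite{Bod98}. In the last case, $N^+(S_t)\setminus S_{t-1}\subseteq\{v_t,\dots,v_{t+d}\}$.
\end{proof}

The last case describes residents who follow a common ranking of the region, except between hospitals at most $d$ places apart.

An optimal layout of $p$ tiers can be computed by dynamic programming over subsets, with $O(2^pp)$ evaluations of $\varphi$. For large patterns we use the following result of Agarwal et al.~\cite{ACMM05}. There is a constant $\delta>0$ and a randomized polynomial-time algorithm that, in a weighted digraph on $n\ge2$ vertices, finds a directed cut with at least $\delta n$ vertices on each side. With high probability, its weight is $O(\sqrt{\log n})$ times the minimum weight of a directed cut with at least $n/3$ vertices on each side.

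\begin{corollary}\label{cor:approx}
Given an instance with disjoint regions that conforms to given patterns $P_E$ with at most $p$ tiers each, a randomized polynomial-time algorithm finds a weakly stable matching that, with high probability, has $O(\log^{3/2}p)\sum_E\cw(P_E)$ SBPs.
\end{corollary}
\begin{proof}
Let $U$ be a set of at least two tiers of a pattern $P$. Its first $\lfloor|U|/2\rfloor$ elements in an optimal layout define a balanced directed cut of $U$ of weight at most $\cw(P)$. So the cited algorithm finds a cut of weight $O(\sqrt{\log p})\cw(P)$. Place its tail side first, and recurse on both sides.

The depth is $O(\log p)$. By the charging argument in the proof of Theorem~\ref{thm:robust}, the layout costs $O(\log^{3/2}p)\cw(P)$. If it is not admissible, replace it by any admissible layout, which costs less. Now apply Lemmas~\ref{lem:count} and~\ref{lem:alg}.
\end{proof}

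\section{HRRC with Intersecting Regions}\label{sec:intersect}

We now let the regions intersect. Each region has its own layout, so the orders $<_E$ may disagree on common pairs.

\subsection{Upper Bounds with Slightly Changed Caps}\label{sec:round}

We use Scarf's lemma \cite{Sca67} in the following form; see \cite[Lemma 2.7]{Csa25}. Let $Q$ be a nonnegative matrix with no zero column, and let $b\ge0$. Suppose that each row strictly orders the columns in which it is positive. Then $\{x\ge0:Qx\le b\}$ has a vertex $x$ that dominates every column. Here column $j$ is {\em dominated} in row $i$ if $Q_{ij}>0$, row $i$ is tight at $x$, and row $i$ ranks every $j'$ with $Q_{ij'}x_{j'}>0$ at least as high as $j$.

\begin{theorem}\label{thm:intersect}
Consider an instance in which each hospital lies in at most $\Delta\ge1$ regions. If it conforms to digraphs $D_E$, then there are caps $c'$ with $|c'(E)-c(E)|\le2\Delta-1$ for all $E$, under which some weakly stable matching has at most $\sum_E\pw(D_E)$ blocking hospitals. If it conforms to patterns $P_E$, the same holds with at most $\sum_E\cw(P_E)$ SBPs. For laminar regions, one can take $c'=c$.
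\end{theorem}
\begin{proof}
Take optimal layouts. By Lemma~\ref{lem:count}, it suffices to find suitable caps $c'$ and a matching that is dominating under them.

Apply Scarf's lemma with one column for each acceptable pair and one incidence row for each resident, hospital and region. The right-hand sides are $1$, $q(h)$ and $c(E)$. Agents order their columns by preference, and region $E$ ranks pairs higher if they come earlier in $<_E$. Let $x^0$ be the resulting vertex. For a vector $x$, write $x(a)$ and $x(E)$ for its sums over the pairs of agent $a$ and the pairs in $E$.

If $\cE$ is laminar, the rows form two laminar families of sets of pairs, one for the residents and one for the hospitals and regions. Such a matrix is totally unimodular \cite[Chapter 41]{Sch03}. So $x^0$ is already a feasible matching $M$, and we put $c':=c$.

In general we round, starting from $x:=x^0$. Call an agent $a$ {\em loose} if $x(a)$ is not an integer. Call a region {\em crowded} if it has more than $2\Delta$ loose hospitals. We claim that, if $x$ is not integral, there is a vector $z\ne0$ supported on the fractional pairs such that $z(a)=0$ for every agent that is not loose and $z(E)=0$ for every crowded region.

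If the bipartite graph of fractional pairs has a cycle, put $+1$ and $-1$ alternately on it. Otherwise this graph is a forest. Let it have $n$ non-isolated vertices, of which $J$ are loose. Every leaf is loose, so $J>0$ and there are at most $J/2$ nontrivial components. Hence there are at least $n-J/2$ unknowns. Every loose agent is among these $n$ vertices, so at most $\Delta J/(2\Delta+1)<J/2$ regions are crowded. There are therefore fewer than $(n-J)+J/2$ nontrivial equations, and the claim follows.

Move $x$ along $z$ until a fractional pair or the sum of a loose agent first becomes integral, and repeat. Integral coordinates and integral sums of agents never change again, so the process ends with an integral vector. The sum of each agent stays between the floor and the ceiling of its initial value. The result is thus a matching $M$ contained in the support of $x^0$, and every agent's row that was tight stays tight.

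The sum of a region is constant while the region is crowded. Afterwards, at most $2\Delta$ of its hospitals change, each by less than one. So $|M(E)|$ differs from $x^0(E)$ by less than $2\Delta$. Define
\[
c'(E):=\begin{cases}|M(E)|&\text{if }x^0(E)=c(E),\\ \max\{c(E),|M(E)|\}&\text{otherwise.}\end{cases}
\]
Then $M$ is feasible under $c'$, and $|c'(E)-c(E)|\le2\Delta-1$.

Finally, let $r$ desire $h$ in $M$. If $x^0$ dominated $(r,h)$ in the row of $r$, then $M$ would assign $r$ to a hospital at least as good as $h$. So $(r,h)$ is dominated in the row of $h$ or of a region containing $h$. That hospital or region is full in $M$ under the new caps. Its pairs in $M$ lie in the support of $x^0$ and differ from $(r,h)$, so they precede $(r,h)$. Hence $M$ is dominating.
\end{proof}

\subsection{Regions without Preference Cycles}

A {\em preference cycle} in $E$ consists of distinct residents $r_1,\dots,r_s$ and distinct hospitals $h_1,\dots,h_s\in E$, with $s\ge2$, such that $h_i$ prefers $r_{i+1}$ to $r_i$ and $r_{i+1}$ prefers $h_{i+1}$ to $h_i$ for all $i$ modulo $s$. The instance $G_2$ is the case $s=2$.

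\begin{theorem}\label{thm:cycle}
Suppose that no region of an instance contains a preference cycle.
\begin{itemize}
\item[(1)] If the regions are laminar, a strongly stable matching exists and can be found in polynomial time.
\item[(2)] If each hospital lies in at most $\Delta\ge1$ regions, a strongly stable matching exists after each cap is changed by at most $2\Delta-1$.
\end{itemize}
Conversely, every non-laminar family of regions has an instance, with one additional free hospital, that has no preference cycle in any region and no strongly stable matching.
\end{theorem}
\begin{proof}
For a region $E$, make each acceptable pair in $E$ a tier, and give each hospital with an empty list one empty tier. Put weight one from $(r,h)$ to $(r,h')$ if $r$ prefers $h'$ to $h$, and weight zero between all other tiers of different hospitals. The instance conforms to this pattern. Its positive weights form a digraph with an arc from each pair to every better pair of the same agent.

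Suppose that this digraph has a directed cycle, and take a shortest one. It has no chord, since a chord in either direction would give a shorter cycle. By transitivity, no two consecutive arcs come from the same agent. Any two pairs that share an agent are joined by an arc, so no agent supplies two non-consecutive arcs either. The cycle is therefore a preference cycle, contrary to the assumption. So the digraph is acyclic, and a reverse topological order has cost zero.

Claim (2) now follows from Theorem~\ref{thm:intersect}. For (1), concatenate such orders for the maximal regions and the lists of the free hospitals. The restriction of this order to any region has cost zero, so Lemmas~\ref{lem:count} and~\ref{lem:alg} apply.

For the converse, take regions $E,F$ and hospitals $g\in E\setminus F$, $h\in E\cap F$ and $h'\in F\setminus E$. Let $y$ be a new free hospital. Set $c(E)=c(F)=1$, and give every other region cap three. The lists and capacities are as follows, and all other lists are empty.
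\begin{center}
\begin{tabular}{rccc@{\hspace{18mm}}rccc}
$r_1$: & $y$ & $g$ & $h$ & $g[1]$: & $r_1$ & & \\
$r_2$: & $h$ & & & $h[1]$: & $r_1$ & $r_2$ & $r_3$\\
$r_3$: & $h$ & $h'$ & $y$ & $h'[1]$: & $r_3$ & & \\
 & & & & $y[1]$: & $r_3$ & $r_1$ &
\end{tabular}
\end{center}
Among the hospitals in regions, only $h$ lists more than one resident. So no region contains a preference cycle. Suppose that $M$ is strongly stable.

First let $(r_1,y)\in M$. If $r_3$ is unassigned, then $(r_3,y)$ is an SBP. If $M(r_3)=h$, then $(r_2,h)$ is an SBP. If $M(r_3)=h'$, then $g$ and $h$ are empty, and $(r_3,h)$ is an SBP.

Hence $(r_1,y)\notin M$. Then $(r_3,y)\in M$, as otherwise $(r_1,y)$ is an SBP. Since $(r_3,h')$ is not an SBP, $h$ is occupied, and so $g$ is empty. If $h$ is assigned $r_1$, then $(r_1,g)$ is an SBP. If it is assigned $r_2$, then $r_1$ is unassigned and $(r_1,h)$ is an SBP. Every case is contradictory.
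\end{proof}

A preference cycle is impossible if all residents' lists, all hospitals' lists, or all regions have size at most one. It is also impossible in a region of two hospitals that share at most one applicant. So Theorem~\ref{thm:cycle}(1) contains the existence guarantees of \cite{HM21} for disjoint regions, and in the last case it needs no bound on list lengths. It also applies to large random markets.

\begin{corollary}\label{cor:random}
Suppose that $|R|=O(|H|)$ and that the regions are disjoint, of size at most $\gamma=o(|H|)$. Let the residents choose their sets of acceptable hospitals independently, each containing any two given hospitals of one region with probability $O(|H|^{-2})$. Then, with probability $1-O(\gamma/|H|)$, a strongly stable matching exists for every choice of rankings, capacities and caps.
\end{corollary}
\begin{proof}
Let $\pi=O(|H|^{-2})$ bound the stated probability. The expected number of cycles of acceptable pairs on $s$ hospitals of $E$ and $s$ residents is at most $(|E||R|\pi)^s$. Since $\gamma|R|\pi=o(1)$, for large $|H|$ the sum over all $E$ and $s\ge2$ is at most
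\[
2(|R|\pi)^2\sum_E|E|^2\le2(|R|\pi)^2\gamma|H|=O(\gamma/|H|).
\]
If there is no such cycle, no choice of rankings creates a preference cycle, and Theorem~\ref{thm:cycle}(1) applies.
\end{proof}

\end{document}
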